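\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tr}{\top}

\title{A Direct Proof of a Stability Criterion for Discrete-Time Systems with Step Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferrante and Valmorbida showed that three linear matrix inequalities (LMIs) certify global exponential stability of a discrete-time linear plant in feedback with a set-valued step function of an affine output. This note gives a short, self-contained proof of their theorem. The LMIs are evaluated along a solution, with the inputs that the solution uses, and this yields a scalar recursion. Optimality conditions, set-valued Lyapunov functions, and external stability theorems are not needed. A separate argument shows that the criterion can be shortened too: if the LMI expressing decrease is feasible, then the origin is globally exponentially stable if and only if the plant matrix is Schur stable. Two examples are worked out by hand.
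\end{abstract}

\begin{IEEEkeywords}
Difference inclusions, exponential stability, LMIs.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and background}

\IEEEPARstart{A}{n} actuator that can only be switched on or off makes a feedback loop discontinuous, so stability tests that rely on a slope bound do not apply to it. Following their study of ternary controllers \cite{VF20}, Ferrante and Valmorbida gave an LMI test for global exponential stability of such loops in discrete time \cite[Theorem~3]{FV}. The test allows the actuator to take any intermediate value at its switching threshold.

The proof in \cite{FV}, which is the only one we know of, has several layers. In the spirit of \cite{PG01}, the step function is written as the solution set of a linear program and characterized by Karush--Kuhn--Tucker (KKT) conditions. These conditions are solved for the multipliers. A set-valued Lyapunov function is then built, and the LMIs are shown to bound its values. Finally, the bounds are transferred to its supremum, to which the classical Lyapunov theorem is applied.

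The closest other results concern linear complementarity systems. Lyapunov functions that are quadratic in the state and the complementarity variables appear in \cite{CPS07}. In discrete time, they are evaluated along possibly nonunique trajectories in \cite[Theorem~1 and Proposition~1]{AFMP20} and \cite[Theorem~2]{RL20}. These statements do not contain the theorem of \cite{FV}. In \cite{AFMP20}, the complementarity variable is unique at the equilibrium, and each nonnegativity multiplier involves a single time instant. The cited theorem of \cite{RL20} concerns homogeneous systems. Nevertheless, the idea of working along trajectories, on which this note relies, is present in both papers.

\subsection{Contributions and outline of the note}

We consider the difference inclusion
\begin{equation}
\label{eq:sys}
x^+\in Ax+B\Delta\bS(Kx+d),
\end{equation}
where $A\in\R^{n_p\times n_p}$, $B\in\R^{n_p\times n_u}$, $K\in\R^{n_u\times n_p}$, $d\in\R^{n_u}$, and the diagonal matrix $\Delta\in\R^{n_u\times n_u}$ are arbitrary. The set $\bS(u)$ consists of all $s\in[0,1]^{n_u}$ whose entries satisfy
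\begin{equation}
\label{eq:step}
u_\ell<0\ \Rightarrow\ s_\ell=0,\qquad u_\ell>0\ \Rightarrow\ s_\ell=1.
\end{equation}
Section~\ref{sec:setting} recalls the LMIs of \cite{FV}. The rest of the note is organized as follows.
\begin{itemize}
\item Section~\ref{sec:direct} proves \cite[Theorem~3]{FV} in full, with an explicit decay estimate and with one constant allowed to vanish. The proof consists of one substitution and one scalar recursion.
\item Section~\ref{sec:single} shows that, when $A$ is Schur stable, the decrease LMI alone implies global exponential stability. It also shows that the upper-bound LMI of \cite{FV} can always be omitted. This section is not used in the proof of the main theorem.
\item Section~\ref{sec:examples} gives two examples with exact certificates.
\end{itemize}
The simplification in Section~\ref{sec:direct} comes from removing the layers described above, and we claim no new technique for it. The vector that we substitute is the one used in \cite{FV}. The substitution is the easy direction of the S-procedure \cite{BEFB94}, and the closing recursion is standard; see, e.g., \cite{AFMP20}. We are not aware of an earlier statement of the result in Section~\ref{sec:single}.

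\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm, $(x,y)$ for stacked column vectors, and $\1$ for the all-ones vector in $\R^{n_u}$. Vector inequalities, the product $\odot$, and the ramp $r(u)\coloneqq\max\{u,0\}$ act entrywise. The sets $\mathbb S^n$, $\mathbb D^n$, and $\mathbb P^n$ contain the $n\times n$ matrices that are, respectively, symmetric, diagonal, and symmetric with nonnegative entries. Also, $\He(M)\coloneqq M+M^\tr$, $\oplus$ is the direct sum, $\preceq0$ means negative semidefinite, and the columns of $W_\perp$ are a basis of $\ker W$. A square matrix is Schur stable if its spectral radius is less than one. We set $0^0\coloneqq1$. References to \cite{FV} use the numbering of its arXiv version.

\section{Problem Setting}
\label{sec:setting}

\subsection{Solutions and stability}

A \emph{solution pair} of \eqref{eq:sys} is a sequence $(x_j,s_j)_{j\geq0}$ such that, for all $j$,
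\[
u_j\coloneqq Kx_j+d,\quad s_j\in\bS(u_j),\quad x_{j+1}=Ax_j+B\Delta s_j.
\]
Since $\bS$ has nonempty values, every finite sequence of this kind extends to a solution pair. The maximal solutions of \eqref{eq:sys} are therefore the state components of solution pairs.

\begin{definition}
The origin is \emph{globally exponentially stable} (GES) for \eqref{eq:sys} if there are $\kappa,\mu>0$ such that $|x_j|\leq\kappa e^{-\mu j}|x_0|$ for every solution pair and every $j\geq0$.
\end{definition}

\subsection{The matrix inequalities}

With $I\coloneqq I_{n_u}$, define the following matrices, each with $5n_u$ columns:
\begin{align*}
H&\coloneqq[\,0\ \ 0\ \ I\ \ 0\ \ 0\,],& E&\coloneqq[\,0\ \ 0\ \ I\ \ I\ \ 0\,],\\
Z&\coloneqq[\,0\ \ 0\ \ 0\ \ 0\ \ I\,],& L&\coloneqq[\,-I\ \ I\ \ 0\ \ 0\ \ {-I}\,],\\
\Lambda&\coloneqq[\,I_{2n_u}\ \ 0\,],& N&\coloneqq[\,I_{4n_u}\ \ 0\,].
\end{align*}
The next matrices have block columns of widths $n_p$, $5n_u$, $5n_u$, and $1$:
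\[
W\coloneqq\begin{bmatrix}
K&-Z&0&d\\
KA&KB\Delta H&-Z&d\\
0&E&0&-\1\\
0&0&E&-\1\\
0&L&0&0\\
0&0&L&0
\end{bmatrix},
\]
\[
F\coloneqq\begin{bmatrix}0&N&0&0\\0&0&N&0\\0&0&0&1\end{bmatrix},\quad
T\coloneqq\begin{bmatrix}0&I_{5n_u}&0&0\\0&0&I_{5n_u}&0\end{bmatrix},
\]
\[
\Pi\coloneqq\begin{bmatrix}I_{n_p}&0&0&0\\0&H&0&0\\0&\Lambda&0&0\end{bmatrix},\quad
\Pi_+\coloneqq\begin{bmatrix}A&B\Delta H&0&0\\0&0&H&0\\0&0&\Lambda&0\end{bmatrix}.
\]
The unknowns are $P\in\mathbb S^{n_p+3n_u}$ and, for $i\in\{1,2,3\}$, a scalar $c_i$, a matrix $M_i\in\mathbb P^{8n_u+1}$, and matrices $G_{i,1},G_{i,2}\in\mathbb D^{2n_u}$. Put $X\coloneqq I_{n_p}\oplus0_{10n_u+1,10n_u+1}$ and
\begin{align*}
\Psi_i&\coloneqq\He\left(\bigoplus_{k=1}^2
\begin{bmatrix}0_{2n_u,2n_u}&G_{i,k}&0_{2n_u,n_u}\\
0_{3n_u,2n_u}&0_{3n_u,2n_u}&0_{3n_u,n_u}\end{bmatrix}\right),\\
Q_1&\coloneqq\Pi^\tr P\Pi-c_2X,\qquad Q_2\coloneqq c_1X-\Pi^\tr P\Pi,\\
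Q_3&\coloneqq\Pi_+^\tr P\Pi_+-\Pi^\tr P\Pi+c_3X.
\end{align*}
The three conditions are
\begin{equation}
\label{eq:LMI}
W_\perp^\tr\big(Q_i+T^\tr\Psi_iT+F^\tr M_iF\big)W_\perp\preceq0.
\end{equation}
For $i=1,2,3$, we call them the \emph{upper-bound}, \emph{lower-bound}, and \emph{decrease} LMI, respectively.

\begin{remark}
These are the conditions (19) of \cite{FV}. There, $\Pi$, $\Pi_+$, $Q_1$, $Q_2$, $Q_3$, and $\Psi_i$ are written $\Pi_2$, $\mathscr V_+\Pi_1$, $V_u$, $V_l$, $\Xi$, and $\Psi(\widehat G_i)$, and $H$ is also called $J$. The first four block rows of $W$ form the matrix $R$ of \cite[(20c)]{FV}. Two zero blocks of $R$ are printed there with $n_p$ columns; they must have $5n_u$ columns for $R$ to be well defined.
\end{remark}

\section{Stability Analysis}

\subsection{Direct proof of the criterion}
\label{sec:direct}

The following statement contains \cite[Theorem~3]{FV}, where $c_1>0$ is assumed.

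\begin{theorem}
\label{thm:main}
Assume that \eqref{eq:LMI} holds for $i=1,2,3$, with $c_1\geq0$ and $c_2,c_3>0$. Let $\rho\coloneqq\max\{0,1-c_3/c_2\}<1$. Then every solution pair of \eqref{eq:sys} satisfies
\begin{equation}
\label{eq:rate}
\max\{c_1,c_3\}\,|x_j|^2\leq c_2\,\rho^j|x_0|^2\qquad\forall j\geq0.
\end{equation}
In particular, the origin is GES.
\end{theorem}

\begin{proof}
\underline{\textit{Substitution.}} Given a solution pair, set
\begin{align*}
\chi_j&\coloneqq\big(r(-u_j),\,r(u_j),\,s_j,\,\1-s_j,\,u_j\big),\\
\theta_j&\coloneqq(x_j,\chi_j,\chi_{j+1},1).
\end{align*}
Then $W\theta_j=0$. Indeed, the first two block rows state that $u_j=Kx_j+d$ and $u_{j+1}=K(Ax_j+B\Delta s_j)+d$. The other four state that $s+(\1-s)=\1$ and $r(u)-r(-u)=u$ at times $j$ and $j+1$.

We may thus evaluate the quadratic form in \eqref{eq:LMI} at $\theta_j$. The term with $M_i$ is nonnegative because $F\theta_j\geq0$. The term with $\Psi_i$ is a linear combination of the entries of $r(-u)\odot s$ and $r(u)\odot(\1-s)$ at times $j$ and $j+1$, and these vanish by \eqref{eq:step}. Hence $\theta_j^\tr Q_i\theta_j\leq0$.

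Let $z_j\coloneqq(x_j,s_j,r(-u_j),r(u_j))$ and $v_j\coloneqq z_j^\tr Pz_j$. Since $\Pi\theta_j=z_j$ and $\Pi_+\theta_j=z_{j+1}$, the inequalities for $i=1,2,3$ read
\begin{subequations}
\label{eq:v}
\begin{align}
v_j&\leq c_2|x_j|^2,\label{eq:up}\\
v_j&\geq c_1|x_j|^2\geq0,\label{eq:low}\\
v_{j+1}&\leq v_j-c_3|x_j|^2.\label{eq:dec}
\end{align}
\end{subequations}

\underline{\textit{Recursion.}} By \eqref{eq:v}, $v_{j+1}\leq(1-c_3/c_2)v_j\leq\rho v_j$ and $c_3|x_j|^2\leq v_j-v_{j+1}\leq v_j$. Therefore
\[
\max\{c_1,c_3\}|x_j|^2\leq v_j\leq\rho^jv_0\leq c_2\rho^j|x_0|^2.\qedhere
\]
\end{proof}

\begin{remark}
The proof shows why the auxiliary results of \cite{FV} can be bypassed. First, each solution comes with its own inputs, so there is only one number $v_j$ to follow at each time. This removes the set-valued function, its supremum, and the closure argument \cite[Theorem~2 and Proposition~2]{FV}. Second, it suffices to exhibit one admissible vector $\theta_j$, and the required complementarity is just the definition \eqref{eq:step}. This removes the linear program, the KKT characterization, and the computation of its multipliers \cite[Theorem~1 and Lemma~1]{FV}.
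\end{remark}

\subsection{Reduction to a single LMI}
\label{sec:single}

The number $v_j$ is a continuous function of the pair $(x_j,s_j)$, whereas its supremum over $s_j$ need not be continuous in $x_j$. We now use this continuity to discard hypotheses. Replacing a sign condition on $P$ by stability of the linear part is familiar from the theory of integral quadratic constraints \cite{MR97}. The last step below is a known summability argument \cite{TNLP10}, which we include for completeness.

\begin{theorem}
\label{thm:single}
Assume that \eqref{eq:LMI} holds for $i=3$, with $c_3>0$. Then:
\begin{itemize}
\item[$(i)$] the origin is GES for \eqref{eq:sys} if and only if $A$ is Schur stable;
\item[$(ii)$] if \eqref{eq:LMI} also holds for $i=2$, with the same $P$ and with $c_1\geq0$, then the origin is GES.
\end{itemize}
\end{theorem}

\begin{proof}
Each inequality in \eqref{eq:v} was derived from the corresponding LMI alone, so \eqref{eq:dec} holds along every solution pair. Write $v_j=v(x_j,s_j)$. The function $v$ is continuous on $\R^{n_p}\times[0,1]^{n_u}$, and $|v(x,s)|\leq C(1+|x|^2)$ there for some $C>0$.

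\underline{\textit{Schur stability implies GES.}} Choose $\varepsilon>0$ so small that, for $|x|\leq\varepsilon$, each nonzero entry of $d$ has the same sign as the corresponding entry of $Kx+d$. Then
\begin{equation}
\label{eq:local}
\bS(Kx+d)\subseteq\bS(d)\qquad\text{if }|x|\leq\varepsilon.
\end{equation}

Take any solution pair. It is bounded, since $A$ is Schur stable and the inputs are bounded. By \eqref{eq:dec}, $v_j$ decreases to a finite limit $v_\infty$, and $c_3\sum_j|x_j|^2\leq v_0-v_\infty$. In particular, $x_j\to0$.

Let $s_*$ be a cluster point of $(s_j)$. Passing to the limit gives $s_*\in\bS(d)$, $B\Delta s_*=0$, and $v_\infty=v(0,s_*)$. For any $\sigma\in\bS(d)$, the pairs $(0,s_*)$ and $(0,\sigma)$ are thus the first two terms of a solution pair, and \eqref{eq:dec} yields $v(0,\sigma)\leq v_\infty$. Consequently, every solution pair satisfies
\begin{equation}
\label{eq:sum}
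c_3\sum_{j\geq0}|x_j|^2\leq v(x_0,s_0)-v(0,\sigma)\qquad\forall\sigma\in\bS(d).
\end{equation}

This has two consequences. First, taking $(x_0,s_0)=(0,\sigma)$ shows that $B\Delta\sigma=x_1=0$ for all $\sigma\in\bS(d)$. By \eqref{eq:local}, $x_{j+1}=Ax_j$ whenever $|x_j|\leq\varepsilon$. Second, if $|x_0|>\varepsilon$, then $\sum_j|x_j|^2\leq\beta|x_0|^2$, where $\beta\coloneqq C(1+2\varepsilon^{-2})/c_3$.

For an arbitrary solution pair, let $m$ be the first index with $|x_m|>\varepsilon$, so that $x_j=A^jx_0$ for $j\leq m$. Apply the second consequence to the solution pair starting at time $m$. With $a\coloneqq\sum_{j\geq0}\|A^j\|^2<\infty$, we get
\[
\sum_{j\geq0}|x_j|^2\leq a|x_0|^2+\beta|x_m|^2\leq\gamma|x_0|^2,\quad\gamma\coloneqq a(1+\beta).
\]
If there is no such $m$, then $x_j=A^jx_0$ for all $j$, and the bound $\gamma|x_0|^2$ still holds.

By shifting time, the tails $e_j\coloneqq\sum_{k\geq j}|x_k|^2$ satisfy $0\leq e_j\leq\gamma|x_j|^2$ and $e_{j+1}=e_j-|x_j|^2$. This is \eqref{eq:v} with $e_j$ in place of $v_j$ and $(c_1,c_2,c_3)=(0,\gamma,1)$. The recursion in the proof of Theorem~\ref{thm:main} now gives GES.

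\underline{\textit{Remaining implications.}} Fix $\xi\in\R^{n_p}$ and, for each $\tau>0$, take a solution pair with $x_0=\tau\xi$. The inputs are bounded, so $x_j/\tau\to A^j\xi$ as $\tau\to\infty$, for each fixed $j$.

If the origin is GES, it follows that $|A^j\xi|\leq\kappa e^{-\mu j}|\xi|$. If instead the hypothesis of $(ii)$ holds, then \eqref{eq:low} and \eqref{eq:dec} give, for every $k$,
\[
c_3\sum_{j=0}^{k}|x_j|^2\leq v_0\leq C(1+\tau^2|\xi|^2).
\]
Dividing by $\tau^2$ and letting $\tau\to\infty$ yields $c_3\sum_{j=0}^{k}|A^j\xi|^2\leq C|\xi|^2$. In both cases $A^j\xi\to0$ for every $\xi$, so $A$ is Schur stable. Together with the first part, this proves $(i)$ and $(ii)$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:single}, every system certified by the three LMIs is also certified by the decrease LMI and an eigenvalue check on $A$. We do not claim that the shorter test certifies strictly more systems. The two other LMIs remain useful for the explicit estimate \eqref{eq:rate}.
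\end{remark}

\section{Examples}
\label{sec:examples}

Both examples have $n_p=n_u=1$, $\Delta=K=1$, and $d=-1$. We write a generic vector of $\ker W$ as
\[
\theta=(x,\lambda_1,\lambda_2,s,\bar s,u,\lambda_1',\lambda_2',s',\bar s',u',t).
\]

\begin{example}[The estimate can be attained]
Let $A=0$ and $B=-b$, with $b\geq1$. The transition $1\mapsto-b$ is admissible, so no function $px^2$ with $p>0$ decreases strictly along all nonzero solutions. Take $P=\diag\{1,b^2,0,0\}$, $c_1=c_3=1$, and $c_2=1+b^2$. On $\ker W$,
\[
x=s+\bar s+\lambda_2-\lambda_1,\qquad \lambda_1'=s'+\bar s'+\lambda_2'+bs,
\]
and hence
\begin{align*}
\theta^\tr Q_1\theta-2b^2\lambda_1s+2b^2s(\bar s+\lambda_2)&=-b^2(x-s)^2,\\
\theta^\tr Q_2\theta&=-b^2s^2,\\
\theta^\tr Q_3\theta-b^2\lambda_1's'+b^2s'(\bar s'+\lambda_2'+bs)&=0.
\end{align*}
The terms in $\lambda_1s$ and $\lambda_1's'$ are supplied by $\Psi_i$, and the other added terms by $M_i$. Thus \eqref{eq:LMI} holds for $i=1,2,3$. At $j=1$, estimate \eqref{eq:rate} reads $|x_1|\leq b|x_0|$, which is an equality for $x_0=s_0=1$. Since $A$ is Schur stable, the third identity alone proves GES, by Theorem~\ref{thm:single}.
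\end{example}

\begin{example}[The decrease LMI needs a companion]
Let $A=2$, $B=0$, $P=\diag\{-1,0,0,0\}$, and $c_2=c_3=1$. Then $\theta^\tr Q_1\theta=\theta^\tr Q_3\theta=-2x^2$. The upper-bound and decrease LMIs hold with zero multipliers, yet the origin is unstable. Hence the lower-bound LMI cannot simply be deleted from Theorem~\ref{thm:main}.
\end{example}

\section{Conclusion}

The criterion of Ferrante and Valmorbida follows from evaluating their LMIs along a solution and iterating one scalar inequality. Keeping the input as an argument of the quadratic form also shows that, for system \eqref{eq:sys}, the upper-bound LMI is redundant and the lower-bound LMI can be replaced by Schur stability of $A$. This second result uses the boundedness of the step function and the local inclusion \eqref{eq:local}. We have not examined whether it extends to other nonlinearities.

\end{document}
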